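# Binary Classifier Calibration: The Price of Estimating Each Class Separately

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be calibrated by estimating the density of its score in each class and applying Bayes' rule. Histogram binning has this form, and on every distribution it achieves a small expected calibration error (ECE) while losing little area under the ROC curve (AUC). One might expect better density estimators to inherit this property. We show that no estimator fitted to the two classes separately does, and we determine how large the failure is.

If such a method has ECE at most $\varepsilon$ on all distributions then, whatever the sample size, some classifier with AUC $1$ has AUC at most $\frac12+O(\sqrt\varepsilon)$ after calibration. We give a method showing that the square root is exact. We then consider $N$ calibration examples and scores that take only $M$ values. The best simultaneous bound on ECE and AUC loss is polynomially small when $M\le N^{1-\gamma}$, but it is $\Theta(1/\log N)$ when $N^{1+\gamma}\le M\le N^{O(1)}$. Histogram binning achieves $O(N^{-1/3})$ for every $M$.

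## 1 Introduction

Decisions based on a classifier require that its outputs can be read as probabilities. When they cannot, the usual remedy is to learn a map from scores to probabilities on a calibration set. The map should also keep the classifier's ability to tell the classes apart, since a constant prediction is easy to calibrate and useless.

Such maps are built in two ways. The first fits the probability of the positive class directly, as in Platt scaling [1], histogram binning [2] and isotonic regression [3]. The second models the scores of each class and combines the two models by Bayes' rule, as in [4].

Naeini, Cooper and Hauskrecht [5] connect the two. They bound the calibration error and the large-sample AUC loss of equal-frequency binning, and observe that binning is Bayes' rule applied to two histograms. They then replace the histograms by kernel density estimates (KDE) and Dirichlet process mixtures (DPM), and leave guarantees for KDE to future work.

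This replacement can change something besides smoothness. The two histograms share cut points computed from both classes, whereas a DPM, or a KDE with its own bandwidth, sees one class only. The objective of this paper is to answer the resulting question: *how much discrimination can a reliably calibrated method keep if each class is modeled separately?*

Distribution-free guarantees for binning are given in [6, 7], and its sharpness is studied in [8]. Gupta, Podkopaev and Ramdas [6] prove that injective maps cannot be calibrated on all distributions. That obstruction differs from ours. Fixed-width binning, for example, escapes their theorem and is covered by ours.

The closest earlier work is on classification. Goldberg [9] formalized learners that see one class each, and Long, Servedio and Simon [10] constructed a problem that such learners cannot solve although a discriminative learner can. Our main hard instances are one-dimensional and perfectly separated, so separate learners classify them easily. What rules out a useful output on them is the need to be calibrated on other distributions. The advice to estimate a density ratio directly is also well known [11]. Our first theorem does not ask the method to estimate that ratio at all.

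We borrow three ideas. Ramsey's theorem is used to make a learner order-invariant, as in [12]. The insensitivity of inner products to order is the stability property of Hilbert space [13]. A shared random threshold is used to make two runs agree, as in [14].

Section 2 defines the methods and the measures. Section 3 presents two lower bounds and the matching upper bounds. Section 4 describes the methods that attain them, and Section 5 concludes. The remaining proofs are in Appendix A.

## 2 Notations and Assumptions

A base classifier gives each instance a score $y$ in a set $\mathcal Y\subseteq[0,1]$, and the true class is $z\in\{0,1\}$. The classes are equally likely throughout, so the lower bounds do not rely on imbalance. We use the following notation:

- $P_0$ and $P_1$ are the laws of the score in the two classes. The pair is *separated* if all negative scores lie below all positive scores.
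- $N$ is the number of i.i.d. calibration examples, of which $n$ are negative and $m$ are positive.
- $S_0$ and $S_1$ are the multisets of negative and positive calibration scores.
- $\mu_z(I)=P_z(I)/2$, and $\hat\mu_z(I)$ is the number of elements of $S_z$ in $I$, divided by $N$.
- $\omega$ is a random seed, independent of the data. Part of it may be drawn once, and part afresh for each prediction.
- Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Definition.** A *per-class calibrator* consists of measurable functions $f_0,f_1$ with values in $[0,\infty)$. It predicts

$$g(y)=\frac{f_1(S_1,\omega,y)}{f_0(S_0,\omega,y)+f_1(S_1,\omega,y)},\qquad \text{with } 0/0=\tfrac12 .$$

Typically $f_z$ is a class prior times a density estimate. We allow arbitrary functions, which may depend on $N$ and $\mathcal Y$ and share the seed. The definition covers the DPM method of [5], KDE with a bandwidth chosen within each class, fixed-width binning, and all parametric models fitted class by class. It does not cover equal-frequency binning, or a bandwidth computed from the pooled scores as in the KDE experiments of [5].

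It is convenient to write $v=2g-1=\rho(f_0,f_1)$, where

$$\rho(a,b)=\frac{b-a}{a+b},\qquad \rho(0,0)=0 .$$

### 2.1 Calibration Measures

Fix the calibration set and the part of the seed that is drawn once. Let primes denote an independent test case. Then

$$ECE(g)=\mathbb E\big|\mathbb E[z\mid g]-g\big|,\qquad AUC(g)=\tfrac12+\mathbb E\big[(z-z')\operatorname{sign}(g-g')\big],$$

and $AUC\_Loss=AUC(y)-AUC(g)$. For equally likely classes this is the usual AUC, with ties counted as one half. We use the unbinned ECE because fixed evaluation bins can be defeated by squeezing all scores, in order, into a tiny interval near the base rate.

A bar denotes the average over the calibration set and the seed. A calibrator is *$\varepsilon$-calibrated on $\mathcal Y$* if $\overline{ECE}\le\varepsilon$ for every pair $(P_0,P_1)$ on $\mathcal Y$. We write $\mathbb E_0$ and $\mathbb E_1$ for expectations over all the randomness, with the test score drawn from $P_0$ and $P_1$ respectively.

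The next lemma collects standard facts. Part (c) is the plug-in ranking bound of [15].

**Lemma 2.1.**

(a) For every measurable $w$ with $|w|\le1$,
$$\big|\mathbb E_1[(1-v)w(v)]-\mathbb E_0[(1+v)w(v)]\big|\le 4\,\overline{ECE}.$$

(b) $\big|AUC(g)-\frac12-\mathbb E|g-g'|\big|\le 2\,ECE(g)$.

(c) Let $g$ and $h$ be measurable with respect to a $\sigma$-field $\mathcal G$, and put $\mathrm{err}=\mathbb E|\mathbb E[z\mid\mathcal G]-g|$. Then $ECE(g)\le \mathrm{err}$ and $AUC(g)\ge AUC(h)-4\,\mathrm{err}$.

*Proof.* The left side of (a) equals $4|\mathbb E[w(v)(z-g)]|$. For the other parts, put $\theta=\mathbb E[z\mid\mathcal G]$. Then $AUC(h)-\frac12=\mathbb E[(\theta-\theta')\operatorname{sign}(h-h')]$, which is within $2\,\mathrm{err}$ of $\mathbb E[(g-g')\operatorname{sign}(h-h')]$. The last quantity is at most $\mathbb E|g-g'|$, with equality for $h=g$. Jensen's inequality gives $ECE(g)\le\mathrm{err}$, and (b) is the case $\mathcal G=\sigma(g)$. ∎

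As a benchmark, take about $N^{1/3}$ equal-frequency bins, give each cut point a bin of its own, and let the bins generate $\mathcal G$. Then $\mathrm{err}\le\sum_{I,z}|\hat\mu_z(I)-\mu_z(I)|$. This has mean $O(N^{-1/3})$ by the VC inequality for unions of intervals. Replacing $y$ by the index of its bin lowers the AUC by at most the largest mass of a non-singleton bin, which also has mean $O(N^{-1/3})$. So histogram binning has expected ECE and AUC loss $O(N^{-1/3})$ on every distribution.

## 3 Calibration Theorems

The first theorem shows that a reliably calibrated per-class method must sometimes reduce a perfect classifier almost to guessing.

**Theorem 3.1.** *Let $\mathcal Y$ be infinite, $N\ge1$ and $\varepsilon>0$. For every per-class calibrator that is $\varepsilon$-calibrated on $\mathcal Y$, there is a finitely supported separated pair on which*

$$\overline{AUC}(g)\le \tfrac12+O(\sqrt\varepsilon).$$

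*The constant does not depend on $N$.*

The ideal prediction is determined by the slope of the ROC curve. The following lemma, proved in Appendix A.1, says roughly that on a suitable set of scores a per-class calibrator can use only the position on that curve.

For finite sets $A$ and $B$, let $v_{A,B}(y)$ be the value of $v$ at $y$ when $P_0$ and $P_1$ are uniform on $A$ and $B$. The *position* of $y$ is the pair $(i,j)$ that counts the elements of $A$ and of $B$ strictly below $y$.

**Lemma 3.2.** *Fix a per-class calibrator on an infinite $\mathcal Y$, a number $\delta>0$, and finitely many polynomials $h$ with $h(1)=h(-1)$. There are an even integer $R$, a set $H\subset\mathcal Y$ of size $3R$, and functions $F_h:\{0,\dots,R\}^2\to h([-1,1])$ such that*

$$\big|\mathbb E\,h(v_{A,B}(y))-F_h(i,j)\big|\le\delta$$

*for all $R$-element sets $A,B\subset H$ and all $y\in H$, where $(i,j)$ is the position of $y$.*

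*Proof of Theorem 3.1.* Assume $\varepsilon\le1$ and fix an integer $r\ge1/\varepsilon$. Apply Lemma 3.2 with $\delta=\varepsilon$ to

$$h_1(v)=v-v^{2r+1},\qquad h_2(v)=v^{2r},\qquad h_3(v)=v^2 ,$$

obtaining $F_1,F_2,F_3$. Note that $|v-h_1(v)|\le h_2(v)$ on $[-1,1]$. Let $\langle F\rangle$ denote the average of $F(i,j)$ over $0\le i,j<R$.

For all $a,a',b\ge0$ we have $|\rho(a,b)-\rho(a',b)|\le2|\rho(a,a')|$. For $b>0$ the left side is $2b|a-a'|/((a+b)(a'+b))$, and the denominator is at least $b(a+a')$. The case $b=0$ is immediate. Using this twice, with $\rho(a,b)=-\rho(b,a)$, gives

$$|\rho(a,b)+\rho(a',b')|\le2|\rho(a,b')|+2|\rho(a',b)|. \tag{1}$$

We apply (1) to two values $a,a'$ of $f_0$ and two values $b,b'$ of $f_1$. They are computed at the same $y$ with the same seed, from four samples that are independent given the common class sizes $(n,m)$.

*Step 1: overlapping classes.* If $P_0=P_1$, Lemma 2.1(a) with $w=\operatorname{sign}$ gives

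$$\mathbb E|v|\le2\varepsilon. \tag{2}$$

Compute $a,b'$ from samples of $A$, and $a',b$ from samples of $B$. Then (1) and (2) give

$$\frac1R\sum_{y\in A\cap B}\big|\mathbb E\,v_{A,B}(y)+\mathbb E\,v_{B,A}(y)\big|\le8\varepsilon. \tag{3}$$

Since $(1-v)v^{2r}\le1/(2r)$ on $[0,1]$, Lemma 2.1(a) with $w=v_+^{2r}$ gives $\mathbb E_0v_+^{2r}\le4\varepsilon+1/(2r)$. The same bound holds for $\mathbb E_1v_-^{2r}$. Hence

$$\frac1R\sum_{y\in A\cap B}\mathbb E\,h_2(v_{A,B}(y))\le9\varepsilon. \tag{4}$$

Let $A$ be the middle $R$ elements of $H$, and let $B$ range over its $2R-1$ shifts in $H$ that meet $A$. Each position $(i,j)$ with $0\le i,j<R$ occurs for exactly one shift and one $y\in A\cap B$. Exchanging $A$ and $B$ turns it into $(j,i)$. Averaging (3) and (4) over the shifts, and using $|v-h_1|\le h_2$, we obtain

$$\langle F_2\rangle=O(\varepsilon),\qquad |\langle F_1\rangle|=O(\varepsilon). \tag{5}$$

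*Step 2: nested classes.* For any pair, Lemma 2.1(a) with $w=(1+v)/2$ gives

$$\mathbb E_0v^2+\mathbb E_1v^2\le8\varepsilon-2\,\mathbb E_0v\le8\varepsilon-2\,\mathbb E_0h_1(v)+2\,\mathbb E_0h_2(v). \tag{6}$$

Fix $2R$ elements of $H$. For $0\le j<R$, let $B$ consist of the first $j$ and the last $R-j$ of them, and let $A$ consist of the rest. The negative scores have positions $(i,j)$ for $0\le i<R$. The last $R-j$ positive scores have positions $(R,j')$ for $j\le j'<R$. Averaging (6) over $j$ and using (5) gives

$$\langle F_3\rangle+\frac1{R^2}\sum_{j'=0}^{R-1}(j'+1)F_3(R,j')=O(\varepsilon). \tag{7}$$

*Step 3: separated classes.* By (1) and the Cauchy–Schwarz inequality,

$$\rho(a,b)^2\le9\big(\rho(a',b')^2+\rho(a,b')^2+\rho(a',b)^2\big).$$

Take $y$ in the middle of $H$. Compute $a,a',b,b'$ from samples of $R$-element sets with $R,i,j,j'$ elements below $y$, respectively. Then

$$F_3(R,j)\le9\big(F_3(i,j')+F_3(R,j')+F_3(i,j)\big)+O(\varepsilon).$$

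Average over $0\le i,j<R$ and $R/2\le j'<R$. Since $F_3\ge0$, equation (7) gives $\frac1R\sum_{j<R}F_3(R,j)=O(\varepsilon)$.

The pair with $j=0$ in Step 2 is separated, and its positive scores have positions $(R,0),\dots,(R,R-1)$. On this pair, therefore, $\mathbb E_1v^2=O(\varepsilon)$ and $\mathbb E_1|v|=O(\sqrt\varepsilon)$.

Lemma 2.1(a) with $w=v_+$ and with $w=1$ bounds both $\mathbb E_0v_+$ and $-\mathbb E_0v$ by $\mathbb E_1|v|+4\varepsilon$. Hence $\mathbb E_0|v|=2\mathbb E_0v_+-\mathbb E_0v=O(\sqrt\varepsilon)$. Finally, Lemma 2.1(b) gives

$$\overline{AUC}(g)-\tfrac12\le\mathbb E|v|+2\varepsilon=O(\sqrt\varepsilon).\qquad∎$$

The square root might look like a loss in the proof. The next theorem shows that it is attained.

**Theorem 3.3.** *Let $N^{-1/6}\le\eta\le\frac12$. The ROC method of Section 4 is $O(\eta^2)$-calibrated on $[0,1]$, and on every pair it satisfies*

$$\overline{AUC}(g)-\tfrac12\ \ge\ \frac\eta8\,\big|AUC(y)-\tfrac12\big|-O(\eta^2).$$

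*Proof.* See Appendix A.2. ∎

**Corollary 3.4.** *There are constants $c,C>0$ such that the following holds for $CN^{-1/3}\le\varepsilon\le c$. Among per-class calibrators that are $\varepsilon$-calibrated on $[0,1]$, the best worst-case expected AUC on separated pairs is $\frac12+\Theta(\sqrt\varepsilon)$.*

Lemma 3.2 needs an enormous score set, while scores in practice have finite precision. A different argument shows that the difficulty begins as soon as there are polynomially more possible scores than examples.

**Theorem 3.5.** *For every $\gamma\in(0,1]$ there is $c>0$ such that the following holds for all large $N$. If $|\mathcal Y|\ge N^{1+\gamma}$, then every per-class calibrator that is $(c/\log N)$-calibrated on $\mathcal Y$ has expected AUC loss greater than $c$ on some pair.*

**Theorem 3.6.** *If $|\mathcal Y|=M\ge N\ge2$, then on every pair the tree method of Section 4 has expected ECE and expected AUC loss at most $O(\log M/\log^2N)$.*

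*Proofs.* See Appendices A.3 and A.4. ∎

For small $M$ one can give each score its own bin. This is a per-class method, and $\mathrm{err}$ in Lemma 2.1(c) has mean at most $\sqrt{2M/N}$. Together these bounds locate a transition near $M=N$.

**Corollary 3.7.** *Fix $\gamma\in(0,1)$ and $\Gamma>1+\gamma$, and let $|\mathcal Y|=M$. Consider the smallest worst-case value of $\max(\overline{ECE},\overline{AUC\_Loss})$ among per-class calibrators. It is $O(N^{-\gamma/2})$ if $M\le N^{1-\gamma}$. It is $\Theta(1/\log N)$ if $N^{1+\gamma}\le M\le N^\Gamma$, with constants depending on $\gamma$ and $\Gamma$.*

## 4 Calibration Methods

This section describes the two methods behind the upper bounds. Their purpose is to show that the lower bounds are sharp.

**The ROC method.** For each prediction, draw independent $\xi$ uniform on $[-1,1]$ and $\zeta,u$ uniform on $[0,1]$. Let $\hat F_z$ be the fraction of $S_z$ below $y$, plus $u$ times the fraction equal to $y$. Set $\hat F_z=0$ if $S_z$ is empty. Define

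$$\varphi(t)=\eta\xi t-\tfrac14\eta^2(1+\xi^2)t^2,\qquad f_0=e^{\varphi(\hat F_0)},\qquad f_1=e^{\varphi(\hat F_1)+\eta^2\zeta}.$$

The linear term of $\varphi$ is symmetric noise of size $\eta$. The quadratic term biases this noise just enough to make it calibrated up to order $\eta^2$. The variable $\zeta$ makes the ECE insensitive to sampling error.

**The tree method.** Arrange $\mathcal Y$ in a tree of intervals. The root is $\mathcal Y$, and each non-singleton node is divided as evenly as possible into at most $\lceil N^{1/8}\rceil$ consecutive parts. The depth is $L=O(\log M/\log N)$.

Draw one threshold $T$, with $\log T$ uniform on $[-\frac14\log N,-\frac18\log N]$. Class $z$ descends from the root toward $y$ and stops at the first node $I$ that is a singleton or has $\hat\mu_z(I)\le T$. It returns

$$f_z(y)=\hat\mu_z(I)/|I| .$$

This is the class frequency times a histogram estimate. Where the two classes stop at the same node, the method is ordinary histogram binning.

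## 5 Conclusion

We determined the cost of calibrating a classifier from two separately fitted models. For real-valued scores, an ECE guarantee of $\varepsilon$ leaves a worst-case AUC of $\frac12+\Theta(\sqrt\varepsilon)$ on perfectly separated data. For polynomially many score values, beyond the transition, the best joint rate is $\Theta(1/\log N)$. The distribution-free guarantees of histogram binning therefore depend on choosing the bins from both classes, and no improvement in the individual density estimates can replace that step.

These are worst-case statements. They do not contradict the consistency of KDE or DPM for a fixed smooth distribution, and we report no experiments.

Two questions remain. One is the exact rate when $M$ grows faster than any polynomial in $N$. The other is whether the upper bounds can be attained without a shared seed.

## 6 Appendix A

### A.1 Position Lemma Proof

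We first write $h(\rho(a,b))$ as an inner product. Since $h(1)=h(-1)$, it is a linear combination of $1$ and terms $g^k(1-g)$ with $k\ge1$, where $g=b/(a+b)$. For all $a,b\ge0$,

$$g^k(1-g)=\frac1{k!}\int_0^\infty\big(at\,e^{-at}\big)\big((bt)^ke^{-bt}\big)\frac{dt}t+2^{-k-1}\,\mathbb 1\{a=0\}\,\mathbb 1\{b=0\}.$$

By scaling, the $L^2(dt/t)$ norms of the two factors do not depend on $a>0$ or $b>0$. Taking direct sums gives maps $\Phi,\Psi$ into a Hilbert space, with norms bounded by some $K=K(h)$, such that

$$h(\rho(a,b))=\langle\Phi(a),\Psi(b)\rangle .$$

A *word* is an element of $\{0,1,\star\}^{N+1}$ with exactly one $\star$. Given $N+1$ distinct scores in increasing order, a word marks them as negative examples, positive examples and the test score. Let $T_h$ be the mean of $h(v)$ over the seed in this configuration.

Fix $\delta'>0$. Color each $(N+1)$-subset of $\mathcal Y$ by the numbers $\lfloor T_h/\delta'\rfloor$, over all words and all $h$. There are finitely many colors, so Ramsey's theorem gives an infinite monochromatic set. On that set, $T_h$ is within $\delta'$ of a constant that depends only on $h$ and the word.

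Consider two words that differ by exchanging an adjacent $0$ and $1$, and let $c,c'$ be their constants. In the monochromatic set, reserve $J$ scores for the two exchanged letters, and place the other letters on the appropriate sides of them.

Let $\alpha_k=\Phi(f_0)$ when the movable negative example is at the $k$-th reserved score. Let $\beta_l=\Psi(f_1)$ when the movable positive example is at the $l$-th. Regard these as vectors in $L^2$ of the seed. Because the calibrator is per-class, $\alpha_k$ does not depend on $l$, and $\beta_l$ does not depend on $k$.

The inner product $\langle\alpha_k,\beta_l\rangle$ is within $\delta'$ of $c$ for $k<l$, and within $\delta'$ of $c'$ for $k>l$. Hilbert's inequality states that the matrix with off-diagonal entries $1/(l-k)$ and zero diagonal has norm at most $\pi$. It gives

$$\big(|c-c'|-2\delta'\big)\sum_{k<l}\frac1{l-k}\le\Big|\sum_{k\ne l}\frac{\langle\alpha_k,\beta_l\rangle}{l-k}\Big|\le\pi JK^2 .$$

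The sum on the left is of order $J\log J$. Letting $J\to\infty$ gives $|c-c'|\le2\delta'$.

Any two words with the same numbers of $0$s and $1$s on each side of $\star$ are joined by at most $N^2$ exchanges. So $T_h$ is within $(2N^2+2)\delta'$ of a function of these four counts. We take this function to be the value of $T_h$ at one configuration with those counts.

Let $H$ be any $3R$ elements of the monochromatic set. For a sample from $(A,B)$, the $N$ scores and $y$ are all distinct except with probability at most $N^2/R$. Counting a tie with $y$ as above $y$, the four counts are multinomial with probabilities

$$\frac i{2R},\quad\frac{R-i}{2R},\quad\frac j{2R},\quad\frac{R-j}{2R}.$$

Define $F_h(i,j)$ as the mean of the count function under this law. Taking $\delta'$ small and $R$ large and even completes the proof. ∎

### A.2 ROC Method Proof

**The population version.** Put $s=P_0([0,y))+uP_0(\{y\})$, and define $t$ from $P_1$ in the same way. As $(y,u)$ increases lexicographically, $(s,t)$ traces a continuous monotone path $\mathcal C$ from $(0,0)$ to $(1,1)$. For bounded $\psi$,

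$$\mathbb E_0\psi(s,t)=\int_{\mathcal C}\psi\,ds,\qquad \mathbb E_1\psi(s,t)=\int_{\mathcal C}\psi\,dt .$$

Let $D=\varphi(t)-\varphi(s)$, and let $g^*$ be the prediction with log-odds $D$. For smooth $W$ with $|W|\le1$,

$$\mathbb E_1W(D)-\mathbb E_0[e^DW(D)]=\int_{\mathcal C}\mathbb E_\xi\big[W(D)(dt-e^Dds)\big]. \tag{8}$$

This differential form vanishes along the diagonal. Apply Green's theorem between $\mathcal C$ and the diagonal. The absolute value of (8) is then at most the supremum over $s\ne t$ of

$$\Big|\mathbb E_\xi\big[W'(D)(\Lambda-\varphi'(s))+W(D)\Lambda\big]\Big|,\qquad \Lambda=e^D\varphi'(t). \tag{9}$$

Write $D=(t-s)\eta d$, where $d=\xi-\frac14\eta(1+\xi^2)(s+t)$. Then $\partial_\xi d\ge\frac12$. Using $\Lambda-\varphi'(s)=(e^D-1)\varphi'(t)+\varphi'(t)-\varphi'(s)$, we find $\Lambda-\varphi'(s)=\eta q\,\partial_\xi D$, where

$$q=\frac1{\partial_\xi d}\left[d\cdot\frac{e^D-1}D\cdot\Big(\xi-\tfrac12\eta(1+\xi^2)t\Big)-\frac{1+\xi^2}2\right].$$

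The function $q$ is smooth in $(\eta,\xi,s,t)$ on $[0,\frac12]\times[-1,1]\times[0,1]^2$, and it equals $(\xi^2-1)/2$ at $\eta=0$. Hence, uniformly,

$$q|_{\xi=\pm1}=O(\eta),\qquad \partial_\xi q=\xi+O(\eta),\qquad \Lambda=\eta\xi+O(\eta^2).$$

Integrating by parts in $\xi$, the expectation in (9) becomes

$$\tfrac12\big[\eta qW(D)\big]_{\xi=-1}^{\xi=1}+\mathbb E_\xi\big[W(D)(\Lambda-\eta\,\partial_\xi q)\big]=O(\eta^2).$$

The bound involves no derivative of $W$. It therefore bounds the total variation of the signed measure tested in (8), and holds for all measurable $W$ with $|W|\le1$. Taking $W=(1-g^*)w(g^*)$ with $|w|\le1$ gives $ECE(g^*)=O(\eta^2)$.

**Sampling error.** Let $g^\circ$ have log-odds $D+\eta^2\zeta$. Lemma 2.1(c) with $\mathcal G=\sigma(g^*,\zeta)$ gives $ECE(g^\circ)=O(\eta^2)$.

Let $\Delta$ be the supremum over $(y,u)$ of $|\hat F_0-s|+|\hat F_1-t|$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, applied given the class sizes, gives $\mathbb E\Delta=O(N^{-1/2})$. Since $|\varphi'|\le2\eta$, the log-odds of $g$ and $g^\circ$ differ by at most $2\eta\Delta$, and the difference does not depend on $\zeta$.

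Both log-odds contain the uniform noise $\eta^2\zeta$. So the laws of $(z,g)$ and $(z,g^\circ)$ are within $2\Delta/\eta$ in total variation. As $ECE(g)=\sup_{|w|\le1}\mathbb E[w(g)(z-g)]$, we obtain

$$\overline{ECE}(g)=O\big(\eta^2+\eta^{-1}N^{-1/2}\big)=O(\eta^2).$$

**Discrimination.** We have $\mathbb E|g-g'|\ge\mathbb E|g-\mathbb Eg|$ and $|\mathbb Eg-\frac12|\le ECE(g)$. Lemma 2.1(b) then gives

$$AUC(g)-\tfrac12\ge\mathbb E|g-\tfrac12|-3\,ECE(g).$$

Moreover $g-\frac12=\frac14\eta\xi(t-s)+O(\eta^2+\eta\Delta)$, and $\mathbb E|\xi|=\frac12$. Finally, $\mathbb E_1s=AUC(y)$, $\mathbb E_0t=1-AUC(y)$ and $\mathbb E_0s=\mathbb E_1t=\frac12$. Hence $\mathbb E|t-s|\ge|AUC(y)-\frac12|$, and averaging over the calibration set proves the theorem. ∎

### A.3 Finite Precision Lower Bound Proof

Suppose that every pair has $\overline{ECE}\le\varepsilon=c/\log N$ and expected AUC loss at most $c$. We show that the calibrator could then distinguish two experiments whose laws are close.

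For $a,b\ge0$, let $\ell(a,b)=\min\{1,(\log(b/a))_+\}$, with $\ell(0,0)=0$. Whenever $\ell(a,b)<1$, we have $b\le e^{\ell(a,b)}a$. We need three facts.

**(i)** *If $P_1\le2P_0$, then $\mathbb E_1\ell(2f_0,f_1)=O(\varepsilon)$. If $P_0=P_1$, then $\mathbb E[\ell(f_0,f_1)+\ell(f_1,f_0)]=O(\varepsilon)$.*

In the first case $\mathbb E[z\mid g]\le\frac23$, so $\mathbb E_1(g-\frac23)_+\le2\varepsilon$. Also $\ell(2f_0,f_1)=O((g-\frac23)_+)$. The second case follows from (2) in the same way.

**(ii)** *For every pair and every $p\ge\varepsilon$, a positive test case has $g\le p$ with probability at most $6p$.*

For $p\le\frac12$, Lemma 2.1(a) gives $\mathbb E_1[(1-g)\mathbb 1\{g\le p\}]\le p+2\varepsilon$, which implies the claim. For larger $p$ the claim is trivial.

**(iii)** *If $P_0$ is uniform on a set of even size and $P_1$ is uniform on its upper half, then $\mathbb E_1|g-\frac23|=O(\sqrt c)$.*

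Fix the calibration set and the part of the seed drawn once. Let $p_-$ and $p_+$ be the densities of $g$ on the lower and upper halves, with respect to a common measure, and let $o=\int\min(p_-,p_+)$.

The base AUC is $\frac34$. The AUC loss is half the probability that $g$ misranks a lower and an upper score, with ties counted as one half. It is therefore at least $o^2/4$, and so $\mathbb Eo\le2\sqrt c$. Also $\mathbb E[z\mid g]=2p_+/(3p_++p_-)$, and

$$\int p_+\Big(\frac23-\frac{2p_+}{3p_++p_-}\Big)=\frac23\int\frac{p_+p_-}{3p_++p_-}\le\frac23\,o .$$

Adding the calibration error proves (iii).

Facts (ii) and (iii) also hold with the classes exchanged, $g$ replaced by $1-g$, and the upper half replaced by the lower half.

**The two experiments.** Let $2^k$ be the largest power of two not exceeding $N^{1+\gamma}$. Let $2^\kappa$ be the smallest power of two that is at least $10N$. For large $N$ we have $k-\kappa\ge\gamma k/3$, and also $\varepsilon k=O(c)$.

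Let $U$ be uniform on $2^k$ points of $\mathcal Y$. Draw $X_0,X_1,\dots,X_{2^\kappa}$ independently from $U$. For $0\le j\le\kappa$, let $Q_j$ be the empirical law of $X_1,\dots,X_{2^j}$. Put

$$P=Q_{\kappa+1}=\tfrac12(U+Q_\kappa).$$

The test score is $y=X_1$ in the *heavy* experiment and $y=X_0$ in the *light* experiment.

Draw $(n,m)$ and the seed once. For each law $Q$ used below, let $a_Q$ and $b_Q$ be the values of $f_0$ and $f_1$ at $y$, computed from independent samples of $Q$ of sizes $n$ and $m$. Let $\delta_y$ be the point mass at $y$, and consider the event

$$\mathcal E=\{a_{\delta_y}>e\,2^{\kappa+1}a_P\}.$$

This event depends only on $n$, the seed, $y$ and the negative sample from $P$. That sample selects the index of $X_1$ with probability at most $N/2^{\kappa+1}\le0.05$. If it does not, the two experiments have the same law. So the two probabilities of $\mathcal E$ differ by at most $0.05$.

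**The heavy experiment.** We have $Q_0=\delta_y$ and $Q_j\le2Q_{j+1}$ for $j\le\kappa$. By exchangeability, $y$ has law $Q_j$ given $(Q_j,Q_{j+1})$. Fact (i) shows that

$$\sum_{j=0}^\kappa\big[\ell(2a_{Q_{j+1}},b_{Q_j})+\ell(b_{Q_j},a_{Q_j})\big]$$

has mean $O(c)$. When this sum is less than $1$, multiplying the corresponding inequalities gives $a_{\delta_y}\le e\,2^{\kappa+1}a_P$. Thus $\mathbb P(\mathcal E)\le0.1$ for small $c$.

**The light experiment.** Apply (ii) to the pair $(P,U)$ with $p=0.01$. With probability at least $0.94$, we have $b_U\ge a_P/100$.

Halve the support of $U$ repeatedly, keeping the half that contains $y$. This gives uniform laws $U=U_0,U_1,\dots,U_k=\delta_y$. Given $U_{j-1}$ and $U_j$, the score $y$ has law $U_j$.

If step $j$ keeps the upper half, let $G_j$ be the prediction $g$ for the pair $(U_{j-1},U_j)$. Its odds are $b_{U_j}/a_{U_{j-1}}$. Otherwise let $G_j$ be $1-g$ for the pair $(U_j,U_{j-1})$. Its odds are $a_{U_j}/b_{U_{j-1}}$. Define the shortfall

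$$d_j=\Big(\log\frac{2(1-G_j)}{G_j}\Big)_+\mathbb 1\{G_j>\varepsilon\}.$$

If $d_j>t$, then $\varepsilon<G_j<2e^{-t}$. So (ii) gives $\mathbb P(d_j>t)\le12e^{-t}$, and hence $\mathbb Ed_j^2\le24$. On the event $G_j\ge\frac12$ we have $d_j\le5|G_j-\frac23|$. By (iii), $\mathbb P(G_j\le\frac12)=O(\sqrt c)$. The Cauchy–Schwarz inequality now gives $\mathbb Ed_j=O(c^{1/4})$.

By (i), (ii) and Markov's inequality, the following all hold except with probability $O(c^{1/4}/\gamma)$:

- every $G_j$ exceeds $\varepsilon$, and $G_k>\frac12$;
- $\sum_{j=1}^kd_j\le\frac{\gamma k}6\log2$;
- $\sum_{j=0}^k[\ell(a_{U_j},b_{U_j})+\ell(b_{U_j},a_{U_j})]<1$.

On this event, the numerator of the $j$-th odds is at least $2e^{-d_j}$ times the denominator. All the changes between $a_{U_j}$ and $b_{U_j}$ together cost a factor of at most $e$. Also $G_k>\frac12$ forces $a_{\delta_y}>0$. Combining this with $b_U\ge a_P/100$ gives

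$$a_{\delta_y}>0\qquad\text{and}\qquad a_{\delta_y}\ge\frac{2^{k-\gamma k/6}}{100e}\,a_P .$$

Since $k-\kappa\ge\gamma k/3$, these imply $\mathcal E$ for large $N$. So $\mathbb P(\mathcal E)\ge0.9$ when $c$ is small in terms of $\gamma$. This contradicts the heavy experiment. ∎

### A.4 Tree Method Proof

Descend the tree until at least one class stops. The nodes reached partition $\mathcal Y$. Call such a node *good* if both classes stop there, and *bad* otherwise. For any node $I$, write $\alpha_I=\min_z\hat\mu_z(I)$ and $\beta_I=\max_z\hat\mu_z(I)$. A bad node is not a singleton and satisfies $\alpha_I\le T<\beta_I$.

Inside each bad node, continue until the other class stops. Together with the good nodes, this gives a partition $\mathcal J$ into intervals on which $g$ is constant. At each depth at most $1/T$ nodes are split, so $|\mathcal J|=O(LN^{3/8})$.

Let $\Delta$ now denote the supremum of $|\hat\mu_z(I)-\mu_z(I)|$ over intervals and classes. The DKW inequality gives $\mathbb E\Delta=O(N^{-1/2})$.

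Let $\mathcal G$ be generated by the good nodes and the individual points of the bad nodes. In the notation of Lemma 2.1(c),

$$\mathrm{err}\le\sum_{I\text{ good}}\big|(1-g)\mu_1(I)-g\mu_0(I)\big|+\sum_{J\in\mathcal J\text{ in a bad node}}\big[(1-g)\mu_1(J)+g\mu_0(J)\big].$$

Replacing $\mu$ by $\hat\mu$ costs at most $|\mathcal J|\Delta$ and makes the first sum vanish.

Consider a bad node $I$, and suppose by symmetry that class $0$ stops there. The terms $g\hat\mu_0(J)$ with $J\subset I$ sum to at most $\alpha_I$. The other terms satisfy

$$(1-g)\hat\mu_1(J)=(1-g)f_1|J|\le f_0|J|=\alpha_I|J|/|I|,$$

so they also sum to at most $\alpha_I$. Therefore

$$\mathrm{err}\le|\mathcal J|\Delta+2\sum_{I\text{ bad}}\alpha_I .$$

Nodes with $\alpha_I=0$ contribute nothing. Given the data, any other node is bad with probability at most $8\log(\beta_I/\alpha_I)/\log N$. We have $\alpha_I\log(\beta_I/\alpha_I)\le\beta_I$, and the $\beta_I$ sum to at most $1$ at each depth. Hence

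$$\mathbb E\,\mathrm{err}\le O(LN^{-1/8})+\frac{16L}{\log N}=O\Big(\frac{\log M}{\log^2N}\Big).$$

By Lemma 2.1(c), this bounds the expected ECE.

For the AUC, let $h(y)$ be the smallest element of the atom of $\mathcal G$ containing $y$. Passing from $y$ to $h$ creates new ties only within non-singleton good nodes, where $\mu_0(I)\le T+\Delta$. Summing over those nodes,

$$AUC(y)-AUC(h)\le\tfrac12\sum_IP_0(I)P_1(I)\le T+\Delta .$$

Lemma 2.1(c) gives $AUC\_Loss\le4\,\mathrm{err}+T+\Delta$, whose mean has the required order. ∎
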